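\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{alg}{Algorithm}
\newtheorem*{keywords}{Keywords}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mN}{\mathbb{N}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcL}{\mathcal{L}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Geometric Stepsizes Make the Last Douglas--Rachford Iterate Nearly Optimal under Unknown Smoothness and Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We introduce Lagrangian Fej\'er sequences and use them to study Douglas--Rachford splitting, in its multiplier (ADMM) form, for a sum $l+r$ of convex functions on a Hilbert space. Given the number $T$ of iterations, we exhibit one geometric sequence of stepsizes, depending on $T$ only, for which the last iterate adapts to the smoothness of $l$ and to the growth of $l+r$. If the subgradients of $l$ are $\nu$-H\"older, $0\le\nu\le1$, and $l+r$ grows at least like the $p$-th power of the distance to its minimizers, $p>1+\nu$, then the objective error is $O(T^{-\gamma})$ up to logarithmic factors, where $1/\gamma=1/(1+\nu)-1/p$. A bounded domain corresponds to $p=\infty$; the rate is then $T^{-1}$ for Lipschitz $l$ and $T^{-2}$ for smooth $l$. No method that combines proximal points linearly has a better worst-case exponent. These rates follow from a theorem for general moduli of smoothness, which also applies to primal-dual splitting.
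\end{abstract}

\begin{keywords}{\small\em Convex optimization, last iterate, Fej\'er sequences, Douglas--Rachford splitting, ADMM, universal methods}
\end{keywords}

\section{Introduction}

Splitting methods are usually stopped at their last iterate, while their best guarantees often concern averages. Lin, Rosasco, Villa and Zhou \cite{LRVZ} addressed this discrepancy with modified Fej\'er sequences. For Douglas--Rachford splitting with bounded subgradients and diminishing stepsizes, they obtained the last-iterate rate $O(T^{-1/2}\log T)$. This is the rate of the subgradient method, although each iteration evaluates two proximity operators. It is natural to ask how much diminishing stepsizes can achieve, and how much one has to know about the problem in order to choose them.

We show that slow geometric decay answers both questions, up to logarithmic factors. To a problem $\min(l+r)$ and an accuracy $\eps$ we attach a condition number $K(\eps)$. It compares the size of the sublevel sets of $l+r$ with the distance over which $l$ is nearly affine. It is finite, for example, if $l$ is Lipschitz continuous and the sublevel sets are bounded, or if $\nabla l$ is H\"older continuous and $\dom r$ is bounded. We prove that the last iterate has error $O(\eps)$ once the number of iterations exceeds $K(\eps)$ by at most two logarithmic factors. Conversely, a method that combines proximal points linearly needs a number of steps of order $K(\eps)$ in the worst case.

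The stepsizes depend only on the number of iterations, which is fixed in advance, and on a crude bound for the magnitude of the problem constants. This bound affects the iteration count only through its logarithm, and it is not needed for the asymptotic rates. The algorithm is the multiplier form of Douglas--Rachford splitting, with no averaging, momentum, restart or line search. Thus a single run is nearly optimal on a whole scale of problem classes, and in the smooth case it nearly matches the accelerated gradient method. The analysis is in Section~\ref{sec:fejer}. The algorithms, the comparison with earlier work and the lower bound are in Section~\ref{sec:appl}.

\section{Lagrangian Fej\'er Sequences}\label{sec:fejer}

Let $\mcH$ be a real Hilbert space, and let $l\colon\mcH\to\mR$ and $r\colon\mcH\to\left]-\infty,+\infty\right]$ be proper, lower semicontinuous and convex. We consider the problem
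\begin{equation}\label{e:problem}
f_*=\min_{x\in\mcH}f(x),\qquad f=l+r,
\end{equation}
and assume that its solution set $\mcX$ is nonempty. We write $d(\cdot,\mcX)$ and $P_\mcX$ for the distance to $\mcX$ and the projection onto it, and $\mN^*$ for the positive integers. Being real-valued, $l$ is continuous and subdifferentiable everywhere, and $\partial f=\partial l+\partial r$ \cite{BC}. The Lagrangian of \eqref{e:problem} is
\[
\mcL(a,b,u)=l(a)+r(b)+\la u,b-a\ra .
\]

\begin{definition}\label{def:LF}
Let $\{\alpha_t\}_{t\in\mN^*}\subset\left]0,+\infty\right[$. A sequence $\{(y_t,z_t,v_t)\}_{t\in\mN^*}$ in $\mcH\times\dom r\times\mcH$ is a Lagrangian Fej\'er sequence with stepsizes $\{\alpha_t\}_{t\in\mN^*}$ if, for every $t\in\mN^*$,
\begin{equation}\label{e:mult}
v_t\in\partial l(y_t),\qquad z_t-y_{t+1}=\alpha_t(v_{t+1}-v_t),
\end{equation}
and, for all $a,u\in\mcH$ and $b\in\dom r$,
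\begin{multline}\label{e:LF}
\|y_{t+1}-b\|^2+\alpha_t^2\|v_{t+1}-u\|^2+\|y_{t+1}-z_t\|^2\\
\le\|y_t-b\|^2+\alpha_t^2\|v_t-u\|^2-2\alpha_t\big(\mcL(y_{t+1},z_t,u)-\mcL(a,b,v_{t+1})\big).
\end{multline}
\end{definition}

\begin{rem}[Comparison with modified Fej\'er sequences]\ \\
\rm A modified Fej\'er sequence \cite{LRVZ} satisfies
\[
(\forall x\in\dom f)\qquad\|x_{t+1}-x\|^2\le\|x_t-x\|^2-\eta_t(f(x_t)-f(x))+\xi_t .
\]
Inequality \eqref{e:LF} has no error term $\xi_t$, and it allows different comparison points for $l$ and $r$. Inequalities of this type underlie the ergodic analysis of ADMM \cite{HY}. We shall let both comparison points follow the iterates. Moving a single comparison point is the method of Zamani and Glineur \cite{ZG} for subgradient steps. Liu and Hu \cite{LH} apply it to Douglas--Rachford splitting with a smooth term and a constant stepsize.
\end{rem}

The next definition measures the difficulty of \eqref{e:problem}. For $\eta>0$, set
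\[
R(\eta)=\sup\{d(x,\mcX)\mid f(x)\le f_*+\eta\}.
\]
Convexity of $f$ on the segment from $P_\mcX x$ to $x$ gives
\begin{equation}\label{e:R}
(\forall x\in\dom f)\qquad d(x,\mcX)\le R(\eta)\max\{1,(f(x)-f_*)/\eta\}.
\end{equation}

\begin{definition}\label{def:K}
Let $\nu\in[0,1]$. A modulus of order $\nu$ is a function $\omega\colon\left]0,+\infty\right[\to\left]0,+\infty\right[$ such that $\omega(s)/s$ is non-decreasing and $\omega(s)/s^{1+\nu}$ is non-increasing. It is a modulus of $l$ if
\begin{equation}\label{e:mod}
l(a)\le l(y)+\la v,a-y\ra+\omega(s)\quad\text{whenever } v\in\partial l(y),\ \|a-y\|\le s.
\end{equation}
The corresponding condition number at accuracy $\eps>0$ is
\[
K(\eps)=\max\Big\{1,\ \sup_{\eta\ge\eps}\frac{R(\eta)}{\omega^{-1}(\eta)}\Big\}.
\]
\end{definition}

Every modulus is also of order $1$, and is an increasing bijection of $\left]0,+\infty\right[$.

\begin{rem}\label{rem:ex}\rm\
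\begin{itemize}
\item[(i)] Suppose that the subgradients of $l$ are $\nu$-H\"older, that is,
\begin{equation}\label{e:holder}
\|v-v'\|\le L\|y-y'\|^\nu\quad\text{whenever } v\in\partial l(y),\ v'\in\partial l(y'),
\end{equation}
where $L>0$ and $0^0=1$. Then $\omega(s)=Ls^{1+\nu}$ is a modulus of $l$. A $B$-Lipschitz function satisfies \eqref{e:holder} with $\nu=0$ and $L=2B$.
\item[(ii)] For this modulus, if $\dom r$ has diameter $\Delta$, then $K(\eps)\le\max\{1,\Delta(L/\eps)^{1/(1+\nu)}\}$. If $f-f_*\ge\sigma d(\cdot,\mcX)^p$ with $\sigma>0$ and $p\ge1+\nu$, then
\[
K(\eps)\le\max\{1,(\eps/\sigma)^{1/p}(L/\eps)^{1/(1+\nu)}\}.
\]
\item[(iii)] By \eqref{e:R}, $R(\eta)/\eta$ is non-increasing. Hence, for $\omega(s)=Ls$, only one sublevel set matters: $K(\eps)=\max\{1,LR(\eps)/\eps\}$.
\end{itemize}
\end{rem}

For the rest of this section, $\{(y_t,z_t,v_t)\}_{t\in\mN^*}$ is a Lagrangian Fej\'er sequence with geometric stepsizes
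\begin{equation}\label{e:geo}
\alpha_t=\alpha(1-\lambda)^{t-1},\qquad\alpha\in\left]0,+\infty\right[,\quad\lambda\in\left]0,1\right[.
\end{equation}
We prove two main results. According to the first, it suffices to start high enough and to decrease slowly enough. Numerical constants have not been optimized.

\begin{thm}\label{thm:main}
Let $\omega$ be a modulus of $l$ of order $\nu$, let $\eps>0$, and set $\rho=\omega^{-1}(\eps)$. Let $K\in\mN^*$ satisfy $K\ge K(\eps)$, and let $D\ge\max\{\rho,d(y_1,\mcX)\}$. Suppose that
\begin{equation}\label{e:cond}
\alpha\ge\frac{KD^2}{\omega(D)},\qquad
\lambda\le\frac{1}{10^4K}\max\bigg\{1-\nu,\ \Big(\log_2\frac{4\alpha\,\omega(D)}{KD\rho}\Big)^{-1}\bigg\}.
\end{equation}
Then
\[
f(z_T)-f_*\le1500\,\eps\qquad\text{for every } T\ge1+\frac1\lambda\log\frac{4\alpha\eps}{\lambda\rho^2}.
\]
\end{thm}

The proof uses four lemmas. Lemma~\ref{lem:contract} shows that each length scale has a range of stepsizes in which a bound on the primal-dual distance is halved within $O(K)$ iterations. The sequence \eqref{e:geo} passes through these ranges in the right order. Lemma~\ref{lem:last} shows that its tail converts the resulting distance estimate into a bound for the last objective value.

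We begin with a normalization. Fix $x_*\in\mcX$ and $v_*\in\partial l(x_*)$ with $-v_*\in\partial r(x_*)$. Replace $l$, $r$ and $v_t$ by
\[
l-l(x_*)-\la v_*,\cdot-x_*\ra,\qquad r-r(x_*)+\la v_*,\cdot-x_*\ra,\qquad v_t-v_* .
\]
This replaces $f$ by $f-f_*$ and preserves \eqref{e:mult} and \eqref{e:mod}. The new Lagrangian at $(a,b,u-v_*)$ equals $\mcL(a,b,u)-f_*$, so \eqref{e:LF} is preserved too. Until the end of the proof of Theorem~\ref{thm:main} we therefore assume that
\[
l\ge0,\qquad r\ge0,\qquad l=r=0\ \text{ on }\mcX,
\]
and we use \eqref{e:LF} only with $u=0$. Set
\[
h(s)=\frac{s^2}{\omega(s)},\qquad F_t=l(y_{t+1})+r(z_t),\qquad W_t=d(y_t,\mcX)^2+\alpha_t^2\|v_t\|^2 .
\]
The choice $a=b=P_\mcX y_t$ in \eqref{e:LF} gives
\[
W_{t+1}\le d(y_{t+1},\mcX)^2+\alpha_t^2\|v_{t+1}\|^2\le W_t-2\alpha_tF_t .
\]
Hence $\{W_t\}_{t\in\mN^*}$ is non-increasing and, for every $k\in\mN^*$,
\begin{equation}\label{e:W}
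\sum_{t\ge k}\alpha_tF_t\le\frac{W_k}2,\qquad
\alpha_t\|v_i\|\le\sqrt{W_k}\quad(t\ge k,\ k\le i\le t+1).
\end{equation}

\begin{lemma}\label{lem:mod}
Let $s>0$, $v\in\partial l(y)$ and $\|a-y\|\le s$. Then
\begin{align}
s\|v\|&\le l(y)+\omega(s),\label{e:a}\\
l(a)&\le2l(y)+2\omega(s),\label{e:b}\\
h(s)\|v\|^2&\le4\big(l(y)+\omega(s)\big).\label{e:c}
\end{align}
\end{lemma}

\begin{proof}
If $v=0$, the claims follow from $l\ge0$ and \eqref{e:mod}. Otherwise, \eqref{e:a} follows from \eqref{e:mod} at the point $y-sv/\|v\|$, where $l$ is nonnegative. Inserting \eqref{e:a} into \eqref{e:mod} gives \eqref{e:b}. For every $s'>0$ we have $\omega(s')\le\omega(s)+s'^2/h(s)$, as one sees by treating $s'\le s$ and $s'\ge s$ separately. Now \eqref{e:a}, applied with $s'=h(s)\|v\|/2$ in place of $s$, gives \eqref{e:c}.
\end{proof}

\begin{lemma}\label{lem:move}
Let $k\in\mN^*$ and $\lambda\le\tau\le1/2$. Define $a_k=b_k=P_\mcX y_k$ and, for $t\ge k$,
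\begin{gather*}
a_{t+1}=(1-\tau)a_t+\tau y_{t+1},\qquad b_{t+1}=(1-\tau)b_t+\tau z_t,\\
G_t=l(a_t)+r(b_t),\qquad e_t=b_t-a_t .
\end{gather*}
Then $G_k=0$, $e_k=0$ and, for every $t\ge k$,
\begin{equation}\label{e:G}
G_{t+1}\le(1-\tau)G_t+\tau F_t,\qquad\|e_t\|\le2\tau\sqrt{W_k},
\end{equation}
\begin{multline}\label{e:move}
\frac{\|y_{t+1}-b_{t+1}\|^2}{1-\tau}+\alpha_t^2\|v_{t+1}\|^2\\
\le\|y_t-b_t\|^2+\alpha_t^2\|v_t\|^2-2\alpha_t\big(F_t-G_t-\la v_{t+1},e_t\ra\big).
\end{multline}
If $\tau=\lambda$, then $e_{t+1}=\lambda\alpha_t(v_{t+1}-v_k)$.
\end{lemma}

\begin{proof}
The bound on $G_{t+1}$ follows from convexity. By \eqref{e:mult},
\[
e_{t+1}=(1-\tau)e_t+\tau\alpha_t(v_{t+1}-v_t).
\]
Set $\theta=(1-\tau)/(1-\lambda)\in\left]0,1\right]$, so that $(1-\tau)\alpha_{t-1}=\theta\alpha_t$. Induction gives
\[
e_{t+1}=\tau\alpha_t(v_{t+1}-m_t),\quad\text{where } m_k=v_k,\quad m_t=\theta m_{t-1}+(1-\theta)v_t .
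\]
Since $m_t$ is a convex combination of $v_k,\dots,v_t$, the bound on $e_t$ follows from \eqref{e:W}. If $\tau=\lambda$, then $\theta=1$ and $m_t=v_k$. Finally, convexity of the squared norm and $\tau\le1/2$ give
\[
\frac{\|y_{t+1}-b_{t+1}\|^2}{1-\tau}\le\|y_{t+1}-b_t\|^2+\|y_{t+1}-z_t\|^2 .
\]
Thus \eqref{e:move} follows from \eqref{e:LF} with $(a,b)=(a_t,b_t)$.
\end{proof}

\begin{lemma}\label{lem:contract}
Let $K\in\mN^*$ and $s>0$ satisfy $R(\omega(s))\le Ks$ and $\lambda\le1/(50K)$. Set $n=5000K$ and $M=25Ks$. Suppose that, for some $k\in\mN^*$,
\[
W_k\le M^2,\qquad\frac{Kh(s)}{32}\le\alpha_{k+n}\le\alpha_k\le\frac{Kh(s)}{8}.
\]
Then $W_{k+n}\le M^2/4$.
\end{lemma}

\begin{proof}
Set $\eta=\omega(s)$. The assumption on the stepsizes reads
\begin{equation}\label{e:range}
M^2/4\le n\eta\alpha_t\le M^2\qquad(k\le t\le k+n).
\end{equation}
Apply Lemma~\ref{lem:move} with $\tau=1/(50K)$. Then $\tau n=100$ and $\|e_t\|\le2\tau M=s$. By \eqref{e:G}, $G_t\le\sum_{i=k}^{t-1}\tau(1-\tau)^{t-1-i}F_i$. As the stepsizes decrease, \eqref{e:W} yields
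\begin{equation}\label{e:sumG}
\sum_{t\ge k}\alpha_tG_t\le\sum_{i\ge k}\alpha_iF_i\le M^2/2 .
\end{equation}
Since $W_t$ is non-increasing,
\begin{equation}\label{e:three}
\sqrt{W_{k+n}}\le\frac1n\sum_{t=k+1}^{k+n}\big(\|y_t-b_t\|+d(b_t,\mcX)+\alpha_t\|v_t\|\big).
\end{equation}
We estimate the three averages in turn.

By \eqref{e:a}, $\la v_{t+1},e_t\ra\le s\|v_{t+1}\|\le F_t+\eta$. Therefore \eqref{e:move} implies
\[
(1+\tau)\|y_{t+1}-b_{t+1}\|^2+\alpha_{t+1}^2\|v_{t+1}\|^2\le\|y_t-b_t\|^2+\alpha_t^2\|v_t\|^2+2\alpha_t(G_t+\eta).
\]
Summing over $k\le t<k+n$ and using \eqref{e:range} and \eqref{e:sumG}, we obtain
\[
\tau\sum_{t=k+1}^{k+n}\|y_t-b_t\|^2\le W_k+M^2+2M^2\le4M^2 .
\]
So the first average is at most $2M/\sqrt{\tau n}=M/5$.

By \eqref{e:b}, $f(b_t)\le2G_t+2\eta$, and \eqref{e:R} gives $d(b_t,\mcX)\le2Ks(1+G_t/\eta)$. By \eqref{e:range} and \eqref{e:sumG}, the average of $G_t/\eta$ is at most $4M^{-2}\sum_{t\ge k}\alpha_tG_t\le2$. So the second average is at most $6Ks=6M/25$.

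By \eqref{e:a}, $\alpha_t\|v_t\|\le\alpha_{t-1}(F_{t-1}+\eta)/s$. So the third average is at most $3M^2/(2ns)=3M/400$.

As $1/5+6/25+3/400<1/2$, the claim follows from \eqref{e:three}.
\end{proof}

\begin{lemma}\label{lem:last}
Let $\rho>0$, and write $\eps=\omega(\rho)$ and $h=h(\rho)=\rho^2/\eps$. Suppose that $\lambda\le1/32$ and that, for some $k\in\mN^*$,
\[
\lambda h\le\alpha_k\le\frac{h}{16\lambda},\qquad\lambda W_k\le4\eps\alpha_k .
\]
Then $f(z_T)\le1500\,\eps$ for every $T$ such that $\alpha_T\le\lambda h/4$.
\end{lemma}

\begin{proof}
The assumptions give $\lambda^2W_k\le\rho^2/4$. Apply Lemma~\ref{lem:move} with $\tau=\lambda$, so that $\|e_t\|\le\rho$, and set
\[
\Psi_t=G_t+\frac{\lambda}{2\alpha_t}\big(\|y_t-b_t\|^2+\alpha_t^2\|v_t\|^2\big)\qquad(t\ge k).
\]

\emph{Step 1: $\Psi_t\le6\eps$ for all $t\ge k$.} Multiply \eqref{e:move} by $\lambda/(2\alpha_t)$ and add the first inequality in \eqref{e:G}. Since $\alpha_{t+1}=(1-\lambda)\alpha_t$, we get
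\[
\Psi_{t+1}\le\Psi_t+\lambda\la v_{t+1},e_t\ra .
\]
Moreover, $\Psi_k=\lambda W_k/(2\alpha_k)\le2\eps$. By \eqref{e:c}, \eqref{e:W} and $\sum_{t\ge k}\alpha_t=\alpha_k/\lambda$,
\begin{gather*}
Q:=\lambda^2\sum_{t\ge k}\alpha_t\|v_{t+1}\|^2\le\frac{4\lambda^2}{h}\Big(\frac{W_k}2+\frac{\eps\alpha_k}{\lambda}\Big)\le\eps,\\
Q':=\lambda^2\sum_{t\ge k}\alpha_t\|v_k\|^2\le\frac{\lambda W_k}{\alpha_k}\le4\eps .
\end{gather*}
The formula for $e_t$ in Lemma~\ref{lem:move} and the Cauchy--Schwarz inequality now give
\begin{align*}
\sum_{t\ge k}\lambda|\la v_{t+1},e_t\ra|
&\le\lambda^2\sum_{t>k}\alpha_{t-1}\|v_{t+1}\|\,\|v_t-v_k\|\\
&\le\sqrt{Q/(1-\lambda)}\,\big(\sqrt Q+\sqrt{Q'}\big)\le4\eps,
\end{align*}
which proves the claim.

\emph{Step 2: the values of $l$.} Let $j\ge k$ be the first index with $\alpha_j\le\lambda h$. Then $\alpha_j\ge(1-\lambda)\lambda h$, so $T>j$ and $\alpha_T\le\alpha_j/2$. Let $t\ge j$. Step~1 gives $\|y_t-b_t\|^2\le12\eps\alpha_t/\lambda\le12\rho^2$, whence $\|y_t-a_t\|\le5\rho$. Since $\omega(5\rho)\le25\eps$, inequalities \eqref{e:b} and \eqref{e:c} yield
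\[
l(y_t)\le2G_t+50\eps\le62\eps,\qquad\|v_t\|\le V:=16\eps/\rho .
\]
By \eqref{e:mult}, $\|z_t-y_{t+1}\|\le2\alpha_tV\le32\lambda\rho\le\rho$. Using \eqref{e:b} once more, we find $l(z_T)\le126\eps$.

\emph{Step 3: the values of $r$.} Sum \eqref{e:LF} over $j\le t\le T$ with $a=b=b_j$. This gives
\[
\sum_{t=j}^T\alpha_t\big(F_t-f(b_j)\big)\le\frac{\alpha_j}{\lambda}\Psi_j\le\frac{6\eps\alpha_j}{\lambda}.
\]
Here $\sum_{t=j}^T\alpha_t=(\alpha_j-\alpha_{T+1})/\lambda\ge\alpha_j/(2\lambda)$, and $f(b_j)\le2G_j+2\eps\le14\eps$ by \eqref{e:b}. Hence $F_i\le26\eps$ for some $i\in\{j,\dots,T\}$.

For $t\ge j$, apply \eqref{e:LF} at the index $t+1$ with $(a,b)=(y_{t+1},z_t)$. By Step~2,
\[
F_{t+1}-F_t\le\frac{\|y_{t+1}-z_t\|^2+\alpha_{t+1}^2\|v_{t+1}\|^2}{2\alpha_{t+1}}+\la v_{t+2},z_t-y_{t+1}\ra\le5\alpha_tV^2 .
\]
Since $\sum_{t\ge j}\alpha_t\le h$ and $hV^2=256\eps$, we conclude that $r(z_T)\le F_T\le F_i+1280\eps\le1306\eps$. Together with Step~2, this proves the lemma.
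\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $S=\alpha\omega(D)/(KD)$. By \eqref{e:cond}, $S\ge D\ge\rho$. Let $J\ge0$ be the least integer with $2^J\rho\ge S$, and put
\[
n=5000K,\qquad s_j=2^{J-j}\rho,\qquad A_j=Kh(s_j)/8\qquad(0\le j\le J).
\]
Then $S\le s_0<2S$ and $J+1\le\log_2(4S/\rho)$. Hence \eqref{e:cond} implies
\begin{equation}\label{e:nl}
2n\lambda\le\max\{1-\nu,1/(J+1)\}\le1 .
\end{equation}
Also, $R(\omega(s_j))\le Ks_j$ for every $j$, because $s_j\ge\rho$ and $K\ge K(\eps)$.

We first consider the initial data. Since $0\in\partial l(P_\mcX y_1)$, \eqref{e:mod} gives $l(y_1)\le\omega(D)$, and then \eqref{e:a} gives $\|v_1\|\le2\omega(D)/D$. Thus
\begin{equation}\label{e:init}
\sqrt{W_1}\le D+2KS\le25Ks_0 .
\end{equation}
As $s/\omega(s)$ is non-increasing, $h(s_0)\le2SD/\omega(D)=2\alpha/K$. In particular, $A_0<\alpha_1$.

Next we select one window of $n$ iterations for each scale. Let $k_0$ be the first index $t$ with $\alpha_t\le A_0$. For $j<J$, let $k_{j+1}$ be the first index $t\ge k_j+n$ with $\alpha_t\le A_{j+1}$. We claim that
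\begin{equation}\label{e:windows}
A_j/4\le\alpha_{k_j+n}\le\alpha_{k_j}\le A_j\qquad(0\le j\le J).
\end{equation}
Only the first inequality needs a proof. Set $c_j=\alpha_{k_j}/A_j$ and $q=(1-\lambda)^n$. By minimality, $c_0\ge1-\lambda$, and $c_{j+1}\ge1-\lambda$ if $k_{j+1}>k_j+n$. If instead $k_{j+1}=k_j+n$, then $c_{j+1}\ge2^{1-\nu}qc_j$, because $h(s/2)\le2^{\nu-1}h(s)$. Therefore
\[
c_j\ge(1-\lambda)\min\{1,2^{1-\nu}q\}^j .
\]
Since $\lambda\le1/2$, we have $1-\lambda\ge4^{-\lambda}$ and so $q\ge2^{-2n\lambda}$. By \eqref{e:nl}, $q\ge1/2$, and at least one of the inequalities $2^{1-\nu}q\ge1$ and $q^{J+1}\ge1/2$ holds. In both cases $qc_j\ge(1-\lambda)/2\ge1/4$, which proves \eqref{e:windows}.

Starting from \eqref{e:init}, and using Lemma~\ref{lem:contract}, \eqref{e:windows} and the monotonicity of $W_t$, we obtain by induction that $W_{k_j}\le(25Ks_j)^2$ for $0\le j\le J$. At $k=k_J$ we thus have
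\[
W_k\le625K^2\rho^2,\qquad\frac{Kh(\rho)}{32}\le\alpha_k\le\frac{Kh(\rho)}8,\qquad\lambda\le\frac1{10^4K}.
\]
It follows that $\lambda W_k\le K\rho^2/16\le2\eps\alpha_k$, and all the assumptions of Lemma~\ref{lem:last} hold. For $T$ as in the statement, $\alpha_T\le\alpha e^{-\lambda(T-1)}\le\lambda h(\rho)/4$, so that lemma gives the result.
\end{proof}

In the second main result, $\alpha$ and $\lambda$ are chosen without reference to $\omega$, $\eps$ or $K(\eps)$. Its conclusion therefore holds simultaneously for all admissible moduli and accuracies. We use the convention $1/0=+\infty$.

\begin{thm}\label{thm:universal}
Let $T\ge2$ be an integer, let $\Gamma\ge T$ satisfy $16\log\Gamma<T$, and suppose that
\begin{equation}\label{e:univ}
(\forall t\in\mN^*)\qquad\alpha_t=\Gamma^4\Big(1-\frac{16\log\Gamma}{T}\Big)^{t-1}.
\end{equation}
Let $\omega$ be any modulus of $l$, of order $\nu$, and let $\eps>0$. Set $\rho=\omega^{-1}(\eps)$ and let $D\ge\max\{\rho,d(y_1,\mcX)\}$. If $\eps$, $\rho$, $D$ and $\omega(D)$ belong to $[1/\Gamma,\Gamma]$ and
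\begin{equation}\label{e:budget}
T\ge C\,K(\eps)\,\log\Gamma\,\min\Big\{\frac1{1-\nu},\log\Gamma\Big\},
\end{equation}
where $C$ is an absolute constant, then $f(z_T)-f_*\le1500\,\eps$.
\end{thm}

\begin{proof}
Take $C=5\cdot10^6$. We apply Theorem~\ref{thm:main} with $\alpha=\Gamma^4$, $\lambda=16\log\Gamma/T$ and $K=\lceil K(\eps)\rceil$. By \eqref{e:budget}, $K\le2K(\eps)\le T\le\Gamma$, so $KD^2/\omega(D)\le\alpha$. Next,
\[
\log_2\frac{4\alpha\,\omega(D)}{KD\rho}\le\log_2(4\Gamma^7)\le13\log\Gamma .
\]
Since $C\ge16\cdot2\cdot13\cdot10^4$, the second condition in \eqref{e:cond} follows from \eqref{e:budget}. Finally, $4\alpha\eps/(\lambda\rho^2)\le\Gamma^8$ and $1+8\lambda^{-1}\log\Gamma=1+T/2\le T$.
\end{proof}

\section{Applications in Convex Optimization}\label{sec:appl}

We now show that Douglas--Rachford splitting and primal-dual splitting generate Lagrangian Fej\'er sequences, and that the resulting rates are optimal up to logarithmic factors. As usual, $\prox_{g}(x)$ denotes the minimizer of $g+\frac12\|\cdot-x\|^2$.

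\subsection{Douglas--Rachford Splitting}

\begin{alg}\label{alg:DR}
Given $y_1\in\mcH$, $v_1\in\partial l(y_1)$ and $\{\alpha_t\}_{t\in\mN^*}\subset\left]0,+\infty\right[$, set, for every $t\in\mN^*$,
\[
\left\{\begin{array}{l}
z_t=\prox_{\alpha_tr}(y_t-\alpha_tv_t),\\
y_{t+1}=\prox_{\alpha_tl}(z_t+\alpha_tv_t),\\
v_{t+1}=v_t+(z_t-y_{t+1})/\alpha_t .
\end{array}\right.
\]
\end{alg}

This is the Douglas--Rachford scheme of \cite{LM} with a variable stepsize \cite{LT}. Equivalently, it is ADMM for the constraint $z=y$ with penalty $1/\alpha_t$. When $\alpha_t\equiv\alpha$, the points $x_t=y_t+\alpha v_t$ follow the recursion in \cite[Algorithm~4]{LRVZ}. When the stepsize changes, that recursion carries over $x_t$, whereas Algorithm~\ref{alg:DR} carries over $(y_t,v_t)$. Our results concern the latter form.

For a fixed stepsize and Lipschitz $l$, Davis and Yin \cite{DY1} proved the rate $O(T^{-1})$ for averages and the essentially sharp rate $o(T^{-1/2})$ for the last iterate. For smooth $l$ and a small fixed stepsize, the last iterate has the rate $O(T^{-1})$ \cite{DY2}, with the exact constant found in \cite{LH}. Optimal nonergodic rates have been obtained by adding momentum \cite{LL,TZ}. Stepsizes tuned to a known strong convexity constant give accelerated rates as well \cite{CP}.

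Geometrically increasing penalties are common in practice, notably in low-rank matrix recovery \cite{LCM}, although the usual convergence theory requires $\sum_t\alpha_t=+\infty$. The closest rate result we know is that of Xu, Liu, Lin and Yang \cite{XLLY}. They restart ADMM from averaged iterates, doubling the penalty at each stage, and obtain for Lipschitz terms the exponents of the case $\nu=0$ below. Among gradient methods, adaptation to H\"older smoothness is achieved by line search \cite{Nes15}, and adaptation to growth by restarts \cite{RA,RG}. The next theorem obtains both for the last iterate of Algorithm~\ref{alg:DR}, with predetermined stepsizes.

\begin{thm}\label{thm:DR}
Algorithm~\ref{alg:DR} generates a Lagrangian Fej\'er sequence, so that Theorems~\ref{thm:main} and~\ref{thm:universal} apply to it. In particular, suppose that \eqref{e:holder} holds for some $\nu\in[0,1]$, and that one of the following conditions is satisfied.
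\begin{itemize}
\item[{\rm(a)}] $\dom r$ is bounded; in this case set $p=\infty$.
\item[{\rm(b)}] $f-f_*\ge\sigma d(\cdot,\mcX)^p$ on $\mcH$, for some $\sigma>0$ and $p\in\left]1+\nu,+\infty\right[$.
\end{itemize}
If $\nu=0$, it is enough in {\rm(a)} that a set $\{f\le f_*+\eps_0\}$ with $\eps_0>0$ be bounded, and in {\rm(b)} that the inequality hold on such a set. For each large $T$, run $T$ iterations from the same $(y_1,v_1)$, with the stepsizes \eqref{e:univ} and $\Gamma=T^{\log T}$. Then
\begin{equation}\label{e:rate}
f(z_T)-f_*=O\bigg(\Big(\frac{\log^4T}{T}\Big)^{\gamma}\bigg),\qquad\frac1\gamma=\frac1{1+\nu}-\frac1p .
\end{equation}
If $\nu<1$, then $\log^4T$ can be replaced by $\log^2T$. If one takes instead $\Gamma=T^m$ with a fixed $m\ge\gamma$, these two factors become $\log^2T$ and $\log T$, respectively.
\end{thm}

\begin{proof}
The optimality conditions of the two proximal steps give \eqref{e:mult} and
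\[
w_t:=\frac{y_t-y_{t+1}}{\alpha_t}-v_{t+1}\in\partial r(z_t).
\]
Let $a,u\in\mcH$ and $b\in\dom r$. By the subgradient inequalities and \eqref{e:mult},
\begin{align*}
&\alpha_t\big(\mcL(y_{t+1},z_t,u)-\mcL(a,b,v_{t+1})\big)\\
&\quad\le\alpha_t\big(\la v_{t+1},y_{t+1}-b\ra+\la w_t,z_t-b\ra+\la u,z_t-y_{t+1}\ra\big)\\
&\quad=\la y_t-y_{t+1},z_t-b\ra+\alpha_t^2\la v_{t+1}-u,v_t-v_{t+1}\ra .
\end{align*}
Monotonicity of $\partial l$ and \eqref{e:mult} give $\la y_t-y_{t+1},z_t-y_{t+1}\ra\le0$. Hence
\[
2\la y_t-y_{t+1},z_t-b\ra\le2\la y_t-y_{t+1},y_{t+1}-b\ra\le\|y_t-b\|^2-\|y_{t+1}-b\|^2 .
\]
Moreover,
\[
2\alpha_t^2\la v_{t+1}-u,v_t-v_{t+1}\ra=\alpha_t^2\|v_t-u\|^2-\alpha_t^2\|v_{t+1}-u\|^2-\|y_{t+1}-z_t\|^2 .
\]
This proves \eqref{e:LF}.

For the rates, take $\omega(s)=Ls^{1+\nu}$. In each case Remark~\ref{rem:ex} provides $c>0$ such that $K(\eps)\le c\,\eps^{-1/\gamma}$ for all small $\eps$. Set
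\[
\Lambda=\log\Gamma\min\Big\{\frac1{1-\nu},\log\Gamma\Big\},\quad\eps=\Big(\frac{Cc\Lambda}{T}\Big)^\gamma,\quad D=\max\{1,d(y_1,\mcX)\}.
\]
As $T\to\infty$, we have $\Lambda\to\infty$ and $\eps\to0$. So, for large $T$, \eqref{e:budget} holds and both $\eps$ and $\rho=(\eps/L)^{1/(1+\nu)}$ lie in $[T^{-\gamma},1]$. For either choice of $\Gamma$ we eventually have $\Gamma\ge T^\gamma\ge T$ and $D,\omega(D)\in[1/\Gamma,\Gamma]$. Theorem~\ref{thm:universal} then gives $f(z_T)-f_*\le1500\,\eps$.
\end{proof}

\begin{rem}\rm\
\begin{enumerate}
\item Omitting constants and logarithmic factors, Theorem~\ref{thm:universal} and Remark~\ref{rem:ex} give the following iteration counts for accuracy $\eps$.
\begin{center}
\begin{tabular}{l|cc}
 & $\dom r$ of diameter $\Delta$ & $f-f_*\ge\sigma d(\cdot,\mcX)^2$\\ \hline
$l$ is $B$-Lipschitz & $B\Delta/\eps$ & $B/\sqrt{\sigma\eps}$\\
$\nabla l$ is $L$-Lipschitz & $\Delta\sqrt{L/\eps}$ & $\sqrt{L/\sigma}$
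\end{tabular}
\end{center}
The growth condition concerns only the sum; neither term has to be strongly convex.
\item If $l$ is Lipschitz continuous and $f-f_*\ge\sigma d(\cdot,\mcX)$, then $K(\eps)$ is bounded, and one pair $(\alpha,\lambda)$ satisfies \eqref{e:cond} for all small $\eps$. Theorem~\ref{thm:main} then gives linear convergence with no horizon, in analogy with Goffin's theorem on geometric subgradient steps \cite{Goffin}.
\item The bounds in \cite{LRVZ} involve only the initial distance to $\mcX$, whereas ours require $K(\eps)<+\infty$. For $\omega(s)=Ls^2$ this forces at least quadratic growth far from $\mcX$. If $l$ is both smooth and $B$-Lipschitz, as for the logistic loss, one may use $\omega(s)=\min\{Ls^2,2Bs\}$. By \eqref{e:R}, bounded sublevel sets then suffice for $K(\eps)=O(\eps^{-1/2})$.
\end{enumerate}
\end{rem}

\subsection{Primal-Dual Splitting and Finite Sums}

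Let $\mcG$ be a real Hilbert space, let $g\colon\mcG\to\mR$ be continuous and convex with conjugate $g^*$, and let $A\colon\mcH\to\mcG$ be linear with $\|A\|\le N$, where $N\in\left]0,+\infty\right[$. For $f=g\circ A+r$, the following method avoids the proximity operator of $g\circ A$.

\begin{alg}\label{alg:PD}
Given $y_1\in\mcH$, $u_1\in\partial g(Ay_1)$ and $\{\alpha_t\}_{t\in\mN^*}\subset\left]0,+\infty\right[$, set, for every $t\in\mN^*$, $\beta_t=1/(N^2\alpha_t)$ and
\[
\left\{\begin{array}{l}
z_t=\prox_{\alpha_tr}(y_t-\alpha_tA^*u_t),\\
u_{t+1}=\prox_{\beta_tg^*}(u_t+\beta_tAz_t),\\
y_{t+1}=z_t-\alpha_tA^*(u_{t+1}-u_t).
\end{array}\right.
\]
\end{alg}

For constant stepsizes this is the method of Chambolle and Pock \cite{CP}. We use its reduction to Douglas--Rachford splitting, due to O'Connor and Vandenberghe \cite{OV}.

\begin{thm}\label{thm:PD}
Suppose that $f=g\circ A+r$ has a minimizer and that $g$ has a modulus $\omega_g$ of order $\nu$. Then Theorems~\ref{thm:main} and~\ref{thm:universal} hold for the iterates $z_T$ of Algorithm~\ref{alg:PD}, with $\omega(s)=\omega_g(Ns)$.
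\end{thm}

\begin{proof}
On $\mcH\times\mcG$ define $\widetilde A(x,x')=Ax+(N^2I-AA^*)^{1/2}x'$, so that $\widetilde A\widetilde A^*=N^2I$. Let $\tilde l=g\circ\widetilde A$, and let $\tilde r(x,x')$ equal $r(x)$ if $x'=0$ and $+\infty$ otherwise. By the chain rule, $\omega$ is a modulus of $\tilde l$. The function $\tilde l+\tilde r$ equals $f$ on $\mcH\times\{0\}$ and is infinite elsewhere, so it has the same minimum value and the same function $R$ as $f$. Put
\[
\tilde y_1=(y_1,0),\quad\tilde z_t=(z_t,0),\quad\tilde v_t=\widetilde A^*u_t,\quad\tilde y_{t+1}=\tilde z_t-\alpha_t(\tilde v_{t+1}-\tilde v_t).
\]
Then $\tilde v_1\in\partial\tilde l(\tilde y_1)$. The first component of $\tilde y_t$ is $y_t$, so $\tilde z_t=\prox_{\alpha_t\tilde r}(\tilde y_t-\alpha_t\tilde v_t)$. Furthermore,
\[
\widetilde A\tilde y_{t+1}=Az_t-(u_{t+1}-u_t)/\beta_t\in\partial g^*(u_{t+1}).
\]
Hence $\tilde v_{t+1}\in\partial\tilde l(\tilde y_{t+1})$, which means that $\tilde y_{t+1}=\prox_{\alpha_t\tilde l}(\tilde z_t+\alpha_t\tilde v_t)$. Thus the lifted sequence is generated by Algorithm~\ref{alg:DR}, and Theorem~\ref{thm:DR} applies.
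\end{proof}

As an example, let $f=\sum_{i=1}^ml_i+r$, where each $l_i$ is convex and $B$-Lipschitz. Take $Ax=(x,\dots,x)$, $N=\sqrt m$ and $g(x_1,\dots,x_m)=\sum_il_i(x_i)$. Each iteration evaluates one proximity operator per summand, and we may take $\omega(s)=2mBs$. If $R(\eps)$ is finite, accuracy $O(\eps)$ is reached after $O(1+mBR(\eps)/\eps)$ passes, up to logarithmic factors. The bound of \cite{LRVZ} for the incremental method is of order $(mBd(y_1,\mcX)/\eps)^2$ passes, again up to logarithmic factors. That method, on the other hand, stores no dual vectors and allows subgradient steps.

\subsection{A Lower Bound for Proximal Methods}

A \emph{span method} starts from $p_0=0$. Its $i$-th call computes $p_i=\prox_{\mu l}(x)$ or $p_i=\prox_{\mu r}(x)$, for some $\mu>0$ and some $x$ in the linear span of $p_0,\dots,p_{i-1}$. It returns a point in the span of the computed points. All choices may be adaptive and may use the problem constants, so averaging, momentum and restarts are allowed. We adapt the classical chain construction \cite{Nes04}, used for proximal oracles by Woodworth and Srebro \cite{WS}, to an arbitrary modulus.

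\begin{pro}\label{pro:lower}
Let $\omega$ be a modulus, let $\rho>0$ and let $n\in\mN^*$. There is a problem \eqref{e:problem} in $\mR^n$, with a unique solution $x_*$, such that:
\begin{itemize}
\item[{\rm(i)}] $\omega$ is a modulus of $l$, and $\dom r$ lies in the ball with center $0$ and radius $12n\rho$;
\item[{\rm(ii)}] $f(x)-f_*\ge\omega(\|x-x_*\|/(6n))$ for all $x\ne x_*$, so that $K(\eps)\le6n$ for every $\eps>0$;
\item[{\rm(iii)}] every span method making fewer than $n$ calls returns a point $x$ with $f(x)-f_*\ge2\omega(\rho)$.
\end{itemize}
\end{pro}

\begin{proof}
Let $\psi(s)=\omega(s)/(3s)$ and $\varphi(s)=\int_0^s\psi$. The function $\psi$ is non-decreasing and $\psi(s)/s$ is non-increasing. Hence $\varphi$ is convex and
\begin{equation}\label{e:phi}
\varphi(s)\ge s\psi(s)/2=\omega(s)/6\ge\omega(s/6).
\end{equation}
Let $v,v'$ be subgradients of $\varphi(\|\cdot\|)$ at $\xi,\xi'$, where $\|\xi'\|\le\|\xi\|$ and $\|\xi-\xi'\|\le s$. If $\|\xi\|\le s$, then $\|v-v'\|\le2\psi(s)$. Otherwise $\xi'\ne0$, and
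\[
\|v-v'\|\le\psi(\|\xi\|)\Big\|\frac{\xi}{\|\xi\|}-\frac{\xi'}{\|\xi'\|}\Big\|+\psi(\|\xi\|)-\psi(\|\xi'\|)\le\frac{3s\,\psi(\|\xi\|)}{\|\xi\|}\le3\psi(s).
\]
Therefore $3s\psi(s)=\omega(s)$ is a modulus of $\varphi(\|\cdot\|)$.

Set $\beta=12\sqrt n\,\rho$ and $x_*=(\beta,\dots,\beta)$, and consider the subsets of $\mR^n$
\[
U=\{x\mid x_1=\beta,\ x_2=x_3,\ x_4=x_5,\dots\},\qquad V=\{x\mid x_1=x_2,\ x_3=x_4,\dots\}.
\]
Let $l=\varphi(d(\cdot,U))$, and let $r$ be the indicator function of $\{x\in V\mid\|x\|\le12n\rho\}$. Then $f_*=f(x_*)=0$. Since $I-P_U$ is affine and nonexpansive, (i) holds. We have
\[
d(x,U)^2=(x_1-\beta)^2+\frac12\sum_j(x_{2j}-x_{2j+1})^2 .
\]
So, for $x\in V$ and every $i$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{e:chain}
|x_i-\beta|\le|x_1-\beta|+\sum_j|x_{2j}-x_{2j+1}|\le\sqrt n\,d(x,U).
\end{equation}
Thus $\|x-x_*\|\le n\,d(x,U)$ on $V$, and (ii) follows from \eqref{e:phi}.

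The point $\prox_{\mu l}(x)$ lies on the segment from $x$ to $P_Ux$, and $\prox_{\mu r}(x)$ is a multiple of $P_Vx$. By induction, $p_i$ is supported on the first $i$ coordinates. After fewer than $n$ calls, the output $x$ therefore has $x_n=0$. If $f(x)$ is finite, \eqref{e:chain} gives $d(x,U)\ge12\rho$, and \eqref{e:phi} gives $f(x)\ge\omega(2\rho)\ge2\omega(\rho)$.
\end{proof}

Consequently, for every modulus, the linear dependence on $K(\eps)$ in \eqref{e:budget} cannot be improved by a span method. The exponents in \eqref{e:rate} are optimal in the same sense. Indeed, let $\omega(s)=Ls^{1+\nu}$. In case (a), choose $\rho$ such that $24n\rho$ is the prescribed diameter. In case (b), choose $\rho$ such that $\omega(\rho)=\sigma(24n\rho)^p$; then (i) and (ii) give $f-f_*\ge\sigma d(\cdot,\mcX)^p$. In both cases $\omega(\rho)$ is a constant multiple of $n^{-\gamma}$.

\end{document}
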